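# Feedback Control of a Class of Noisy Hybrid Networks: Tractable With One Control Price, NP-Hard With Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider networks of operations whose completion times obey max-plus dynamics, with known arrival times and a fixed processing order. The physical state of each operation is a controlled scalar diffusion with a smooth, bounded, Lipschitz, time-invariant drift. The operation ends when this state reaches a target. The cost is a priced quadratic control effort plus a convex, nondecreasing, Lipschitz function of the completion times that grows linearly. When all operations have the same noise intensity and the same price of effort, we construct a randomized feedback controller whose expected cost is within δ of the optimum over all causal policies. Given oracles for the completion cost and for the first-passage distributions of single operations, its expected computation is polynomial in the number of operations, in 1/δ, and in the magnitudes of the data, for every network topology. With any two distinct prices, and nonseparable completion costs allowed, approximating the optimal cost within a small constant per operation is NP-hard. For arbitrary prices, one convex program yields a decentralized policy with an explicit additive loss.

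**Index Terms**—Computational complexity, hybrid system, max-plus network, stochastic optimal control.

## I. INTRODUCTION

In the hybrid system framework of Cassandras, Pepyne, and Wardi [1], a job has a *physical* state governed by a differential equation and a *temporal* state governed by a max-plus recursion. A stopping rule couples the two: processing ends when the physical state meets a quality target. The analysis in [1] concerns one server, no noise, and one constant control per job. It closes by naming three extensions: multistage processes, uncertainty, and controls that vary during processing.

Together, these extensions lead to a feedback problem. When one operation falls behind, the other servers should react, according to how likely they now are to delay a completion. The dynamic programming equation has one continuous variable for each busy server and, in general, exponentially many discrete modes. We ask whether a nearly optimal controller can nevertheless be computed with polynomial effort.

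Earlier work in this framework treats time-varying controls [2], deterministic flow lines [3], [4], and receding horizon control under unknown arrivals [5]. For stochastic networks, there are monotonicity theorems for optimal service rates [6], and control with routing and sequencing is intractable [7]. Constant-factor guarantees are known for speed scaling [8], [9]. Neural network methods solve Brownian network models in tens of dimensions, without a complexity guarantee [10].

When control prices are matched to the noise, a logarithmic transformation expresses the optimal cost through an expectation over the uncontrolled system [11]–[14]. This also gives bounds for unmatched problems [15]. It does not by itself give an efficient algorithm. The relative variance of direct simulation grows exponentially with the size of the system, and exact inference methods are exponential in the treewidth [16]. To our knowledge, no earlier method attains arbitrary accuracy with polynomial effort for the networks considered here.

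Our contributions concern known arrival times, a fixed processing order, scalar physical states, quadratic effort, and convex nondecreasing completion costs. The regularity assumptions and the oracle model are stated in Section II.

First, for equal prices, we construct a feedback controller that is within δ of optimal and needs polynomially many steps (Theorems 5.1 and 5.2). The topology is arbitrary, the drifts may be nonlinear and different for each operation, and the noise need not be small. The key is that the expectation above becomes a log-concave integral when each service time is replaced by the effort needed to guarantee it.

Second, equality of prices cannot be relaxed. For every $\kappa>1$, however close to 1, prices in $\{1,\kappa\}$ make approximation NP-hard (Theorem 5.3). The hard instances have zero drifts and a convex, nonseparable completion cost. Their difficulty comes from choosing the order in which information is revealed. Earliness penalties and time-varying drifts also lead to hardness (Theorem 5.4).

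Third, for arbitrary prices, a network version of the deterministic problem in [1] gives a decentralized policy with a bounded loss (Theorem 4.2).

Section II formulates the problem, and Section III derives optimality conditions. Section IV establishes the structural properties on which the complexity results of Section V rest.

## II. PROBLEM FORMULATION

An *operation* is the processing of one job at one server. There are $N$ operations. Operation $i$ has an arrival time $a_i\ge0$, a predecessor set $\mathrm{pred}(i)\subset\{1,\dots,i-1\}$, and transfer delays $\ell_{ji}\ge0$. Its start time $\tau_i$ and temporal state $x_i$ obey

$$\tau_i=\max\Big\{a_i,\ \max_{j\in \mathrm{pred}(i)}(x_j+\ell_{ji})\Big\},\qquad x_i=\tau_i+s_i. \tag{1}$$

Its physical state $z_i\in\mathbb R$ and service time $s_i$ are given by

$$dz_i=[g_i(z_i)+u_i]\,dt+\sqrt\varepsilon\,dW_i,\qquad z_i(\tau_i)=\zeta_i<\Gamma_i, \tag{2}$$

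$$s_i=\inf\{s\ge0:\ z_i(\tau_i+s)=\Gamma_i\}. \tag{3}$$

Here $\varepsilon>0$, and the $W_i$ are independent Brownian motions.

We use the weak formulation of stochastic control. A *policy* consists of a filtration $(\mathcal F_t)$ in which $W$ is a Brownian motion and a progressively measurable control $u$, with $u_i=0$ outside $[\tau_i,x_i)$. Each server may thus use the past of the whole network, and may randomize. Given *prices* $c_i>0$, the problem is to minimize

$$J=E\Big[\sum_{i=1}^N c_ie_i+\Psi(x)\Big],\qquad e_i=\frac12\int_{\tau_i}^{x_i}u_i^2\,dt. \tag{4}$$

We call $e_i$ the *effort* of operation $i$, set $\Psi=\infty$ if some operation never ends, and denote the optimal cost by $J^*$. Throughout, $\|\cdot\|$ is the maximum norm.

*Assumption* **A1**: Each $g_i$ is smooth, with $|g_i|\le K$ and $|g_i'|\le K$.

*Assumption* **A2**: On $\mathbb R_+^N$, the function $\Psi$ is convex and nondecreasing. Moreover, $|\Psi(x)-\Psi(x')|\le L\|x-x'\|$ and $\Psi(x)\ge\beta\|x\|$, where $\beta>0$.

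*Assumption* **A3**: The prices are equal, and are normalized to $c_i=1$.

Rescaling $z_i$ turns an operation with noise intensity $\varepsilon_i$ and price $c_i$ into one with intensity $\varepsilon$ and price $c_i\varepsilon_i/\varepsilon$. A common $\varepsilon$ is therefore no restriction, and **A3** says that price times noise intensity is the same everywhere.

*Example:* Consider a line of furnaces with identical noisy heaters. Operation $(k,m)$ heats job $k$ in furnace $m$ and follows $(k,m-1)$ and $(k-1,m)$. A finite buffer adds a predecessor $(k-b,m+1)$. Assembly and kanban constraints are expressed in the same way. The drift describes heat exchange, saturated outside the operating range, and may differ among jobs. A positively weighted sum of job completion times and tardiness penalties satisfies **A2**, if each job's completion time is written as the maximum over its operations.

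Let $F_i(z,s)$ be the probability that (2), with $u_i=0$ and initial state $z<\Gamma_i$, reaches $\Gamma_i$ within time $s$. By Girsanov's theorem, it is positive, continuous, and strictly increasing for $s>0$. Define

$$\theta_i(z,s)=-\varepsilon\log F_i(z,s),\qquad q_i(z,y)=\inf\{s:\theta_i(z,s)\le y\}, \tag{5}$$

with $\inf\emptyset=\infty$. Let $\mu_i$ be the law on $(0,\infty]$ with distribution function $F_i(\zeta_i,\cdot)$.

As in [1], we regard the analysis of a single operation as a separate task. Here it is a linear equation in one space variable, with a closed-form solution for constant drift. A *step* of computation is an elementary real operation, a random draw, or an evaluation of $\theta_i$, $q_i$, or $\Psi$. We let $\Lambda\ge2$ be an upper bound on $\varepsilon$, $1/\varepsilon$, $K$, $L$, $1/\beta$, $\Psi(0)$, and all $a_i$, $\ell_{ji}$, $\Gamma_i-\zeta_i$.

## III. CONDITIONS FOR OPTIMALITY

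Set $B=W+\varepsilon^{-1/2}\int u\,dt$. Then $dz_i=g_i\,dt+\sqrt\varepsilon\,dB_i$, so the sample path is a nonanticipative function of $B$ that does not depend on the policy. Let $P$ be Wiener measure, the law of $B$ without control. Write $H$ for relative entropy. We use the following result of Föllmer [17], in the form given in [18, Proposition 1 and Theorem 2].

*Lemma 3.1:* If $B$ has law $\nu$ under some policy, then $\varepsilon H(\nu|P)\le\frac12E\int_0^\infty|u|^2dt$. Conversely, let $\nu\ll P$ have a density martingale $M$ with $dM=b\cdot dB$. Then the control $u=\sqrt\varepsilon\,b/M$ realizes $\nu$ and attains equality.

We also use the Gibbs inequality

$$\int\varphi\,d\nu+H(\nu|\mu)\ge-\log\int e^{-\varphi}d\mu, \tag{6}$$

in which equality holds for $d\nu\propto e^{-\varphi}d\mu$.

Apply Lemma 3.1 to $B_i$ from time $\tau_i$ onward. Relative entropy decreases under mappings, so

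$$E\,e_i\ge\varepsilon H(\text{law of }s_i\,|\,\mu_i). \tag{7}$$

This also holds conditionally on information available at time $\tau_i$. Conversely, $s_i$ can be given any law $\nu\ll\mu_i$ at expected effort $\varepsilon H(\nu|\mu_i)$, using only the operation's own path. We call this *steering* the operation to $\nu$.

*Definition 1:* The *state* $\sigma$ consists of the current time $t$, the completion times of the finished operations, and the physical states of those in service. We put $z_i=\zeta_i$ for operations that have not started. The state at time $t$ is denoted by $\sigma_t$.

Let $r$ be the vector of remaining service times of the unfinished operations, and let $X_\sigma(r)$ be the resulting vector of completion times. By (1), every component of $X_\sigma$ is convex and nondecreasing. Changing one $r_i$ by $c$ changes each component by at most $|c|$.

Under $P$, the time $\tau_i$ is determined by $B_1,\dots,B_{i-1}$. Hence, given the past, the $r_i$ are independent with distribution functions $F_i(z_i,\cdot)$. Define

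$$h(\sigma)=E\,e^{-\Psi(X_\sigma(r))/\varepsilon},\qquad V(\sigma)=-\varepsilon\log h(\sigma). \tag{8}$$

Let $Q_\sigma$ be the law of $r$ reweighted by $e^{-\Psi(X_\sigma(r))/\varepsilon}/h(\sigma)$. Let $\lambda_i(r)\in[0,L]$ be the right derivative of $\Psi(X_\sigma(r))$ in $r_i$. Finally, put

$$U=K+\sqrt{K^2+2L},\qquad\text{so that }\ U^2/2=KU+L.$$

*Lemma 3.2:* Under **A1** and **A2**,

$$0\le V(\sigma)\le\bar V(\sigma):=\Psi(X_\sigma(0))+U\sum_{i\ \rm unfinished}(\Gamma_i-z_i). \tag{9}$$

For an operation in service, $u_i^*=-\partial V/\partial z_i$ exists and satisfies

$$\tfrac12(u_i^*)^2+g_iu_i^*+\frac\varepsilon2\frac{\partial u_i^*}{\partial z_i}=E_{Q_\sigma}\lambda_i, \tag{10}$$

$$0\le u_i^*\le U,\qquad |\partial u_i^*/\partial z_i|\le 2U^2/\varepsilon. \tag{11}$$

*Proof:* Let $S$ be the uncontrolled passage time from $z$ to $z'>z$. Comparison with the constant drift $-K$ gives

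$$E\,e^{-LS/\varepsilon}\ge e^{-U(z'-z)/\varepsilon}. \tag{12}$$

Since $\Psi(X_\sigma(r))\le\Psi(X_\sigma(0))+L\sum r_i$, independence yields (9).

Let $G(c)=E[e^{-\Psi(X_\sigma(r))/\varepsilon}\mid r_i=c]$, with $G(c)=G(0)$ for $c<0$. This function is nonincreasing, and $G(c+c')\ge e^{-Lc'/\varepsilon}G(c)$ for $c'\ge0$. Let $T_z$ be the passage time from $z$ to $\Gamma_i$, and set $k(z,c)=E\,G(c+T_z)$. Then $h(\sigma)=k(z_i,0)$.

For $z<z'<\Gamma_i$, the time $T_z$ is the sum of $S$ and an independent copy of $T_{z'}$. Thus (12) gives

$$e^{-U(z'-z)/\varepsilon}k(z',c)\le k(z,c)\le k(z',c). \tag{13}$$

The function $k$ is bounded, continuous, and space-time harmonic for the diffusion. By interior parabolic regularity it is smooth, and

$$k_c+\tfrac\varepsilon2k_{zz}+g_ik_z=0.$$

We have $u_i^*=\varepsilon k_z/k$, so the left side of (10) equals $-\varepsilon k_c/k$. Taking the right derivative at $c=0$ under the expectation identifies this with $E_{Q_\sigma}\lambda_i$.

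The first bound in (11) follows from (13). The second follows from (10), since $L+KU=U^2/2$ and $KU\le U^2/2$. ∎

The next theorem is the logarithmic transformation of [11]–[13] in the present setting.

*Theorem 3.1:* Under **A1**–**A3**, $J^*=V(\sigma_0)$, and the feedback $u_i^*(\sigma_t)$ is optimal. Under this feedback, $B$ has the law $Q$ given by

$$dQ/dP=e^{(J^*-\Psi(x))/\varepsilon}. \tag{14}$$

*Proof:* By Lemma 3.1 and (6), every policy satisfies

$$J\ge\varepsilon H(\nu|P)+E_\nu\Psi\ge-\varepsilon\log E_Pe^{-\Psi/\varepsilon}. \tag{15}$$

Both inequalities are equalities for the control that Lemma 3.1 associates with $d\nu\propto e^{-\Psi/\varepsilon}dP$.

The density martingale of this law is $M_t=h(\sigma_t)/h(\sigma_0)$. Between consecutive starts and completions, $h$ is a continuous space-time harmonic function of $t$ and the active physical states, and hence is smooth. There are at most $2N$ such events, and Brownian martingales are continuous. Itô's formula therefore gives $dM=\varepsilon^{-1/2}M\sum_iu_i^*\,dB_i$, which identifies the control. ∎

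*Remark 3.1:* For one server and $\Psi=\sum\psi_j(x_j)$ with differentiable $\psi_j$, the quantity $\lambda_i$ is the sum of $\psi_j'(x_j)$ from job $i$ to the end of its busy period. This is the costate of [1], and (10) is the counterpart of the stationarity condition there. Since $Q\ll P$, exactly critical jobs have probability zero. An expectation takes the place of the generalized gradient.

## IV. PROPERTIES OF OPTIMAL SOLUTIONS

### A. Convexity in Effort Coordinates

Steering operation $i$ to $\mu_i(\cdot\mid s_i\le s)$ requires expected effort $\theta_i(\zeta_i,s)$. Thus $\theta_i$ plays the role of the processing cost in [1], where it is assumed to be decreasing and convex. Here these properties follow from the dynamics.

The proof uses the classical factorization of passage times [19], [20]. Related monotonicity results for Markov chains appear in [21].

*Lemma 4.1:* Under **A1**, the functions $\theta_i(z,\cdot)$ and $q_i(z,\cdot)$ are convex and nonincreasing.

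*Proof:* Suppose that a distribution function $F$ on $[0,\infty]$ is log-concave. The function $q$ defined from it by (5) has the convex epigraph $\{(y,s):-\varepsilon\log F(s)\le y\}$. If $y$ is exponential with mean $\varepsilon$, then $q(y)$ has distribution function $F$.

A sum of $m$ independent variables of this kind has distribution function

$$s\mapsto\varepsilon^{-m}\int_{\mathbb R_+^m}\mathbf 1\Big\{\sum_jq_j(y_j)\le s\Big\}e^{-\sum_j y_j/\varepsilon}\,dy.$$

This is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [22].

Now consider an irreducible birth–death chain on $\{0,\dots,m\}$. Its passage time from $0$ to $k$ is a sum of $k$ independent exponential variables. Their rates are the eigenvalues of the negative generator restricted to $\{0,\dots,k-1\}$ [19]. Denote these rates in increasing order by $\gamma_j'$, and those for the passage from $0$ to $m$ by $\gamma_j$.

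After diagonal symmetrization, the first matrix is a principal submatrix of the second. Interlacing gives $\gamma_j\le\gamma_j'$. Dividing Laplace transforms, we find that the passage time from $k$ to $m$ has transform

$$\prod_{j\le k}\left[\frac{\gamma_j}{\gamma_j'}+\Big(1-\frac{\gamma_j}{\gamma_j'}\Big)\frac{\gamma_j}{\gamma_j+p}\right]\ \prod_{j>k}\frac{\gamma_j}{\gamma_j+p}.$$

Each factor corresponds to a distribution function $1-be^{-\gamma_js}$ with $0\le b\le1$. This is concave on $[0,\infty)$, and hence log-concave. The passage time therefore has a log-concave distribution function.

Finally, take a grid of mesh $\eta$ containing $z$ and $\Gamma_i$, with jump rates $\varepsilon/(2\eta^2)\pm g_i/(2\eta)$. Let $\eta\to0$, and let a reflecting lower end tend to $-\infty$. These chains converge weakly to the uncontrolled diffusion [23]. Their passage times converge in law on $[0,\infty]$, because the diffusion crosses $\Gamma_i$ immediately after reaching it. Log-concavity passes to the continuous limit $F_i(z,\cdot)$. ∎

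*Theorem 4.1:* Assume **A1** and **A2**, and let $\sigma$ have $m$ unfinished operations. Then

$$h(\sigma)=\varepsilon^{-m}\int_{\mathbb R_+^m}e^{-\Phi_\sigma(y)/\varepsilon}dy,\qquad \Phi_\sigma(y)=\sum_iy_i+\Psi\big(X_\sigma(q(y))\big), \tag{16}$$

where $q(y)=(q_i(z_i,y_i))_i$. The extended-valued function $\Phi_\sigma$ is convex.

*Proof:* In (8), represent $r_i$ as $q_i(z_i,y_i)$, with independent exponential variables $y_i$ of mean $\varepsilon$. The function $\Psi\circ X_\sigma$ is convex and nondecreasing, and each $q_i$ is convex. ∎

The change of variables matters. Service time densities need not be log-concave: for zero drift, they decay like $s^{-3/2}$.

### B. Variation of the Optimal Control in Time

To implement $u^*$ by sampling, we must bound its variation across all the events of the network. Define $\bar u_i(t)$ to be $U$ before $\tau_i$, $u_i^*(\sigma_t)$ during service, and $0$ from $x_i$ onward. The next proof replaces the martingale property of Föllmer's drift for terminal costs [18, Lemma 11] by an inequality that survives the stopping rule.

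*Lemma 4.2:* Under **A1**–**A3**, if $T$ is a multiple of $\Delta>0$, then

$$E_Q\int_0^T\big[\bar u_i(t)-\bar u_i(\Delta\lfloor t/\Delta\rfloor)\big]^2dt\le U^2(1+4KT)\Delta.$$

*Proof:* We first show that, for $t<t'$,

$$E_Q[\bar u_i(t')\mid\mathcal F_t]\le e^{K(t'-t)}\bar u_i(t). \tag{17}$$

This is immediate unless operation $i$ is in service at time $t$. In that case, let $\sigma=\sigma_t$, and obtain $\sigma^\eta$ by lowering $z_i$ by $\eta>0$. Run the uncontrolled network from both states. Drive each operation by the same Brownian motion in both copies, with its clock measured from the start of its remaining service.

The second copy has a larger $r_i$ and the same $r_j$ for $j\ne i$. Its value of $e^{-\Psi/\varepsilon}$ is therefore no larger.

Let $A$ be the event that $i$ is still in service at $t'$ in the first copy. It is determined by the history of either copy up to $t'$. On $A$, no successor of $i$ has started, so the two states at $t'$ differ only in $z_i$. By **A1**, that difference is at least $\eta e^{-K(t'-t)}$. The Markov property gives

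$$h(\sigma)-h(\sigma^\eta)\ge E\big[(h(\sigma_{t'})-h(\sigma^\eta_{t'}))\mathbf 1_A\big].$$

Divide by $\eta$ and apply Fatou's lemma to obtain

$$\partial_{z_i}h(\sigma)\ge e^{-K(t'-t)}E[\partial_{z_i}h(\sigma_{t'})\mathbf 1_A].$$

Multiplying by $\varepsilon/h(\sigma)$ gives (17), because $h(\sigma_{t'})/h(\sigma)$ is the conditional density of $Q$.

Since $0\le\bar u_i\le U$, (17) implies

$$E_Q[\bar u_i(t')-\bar u_i(t)\mid\mathcal F_t]\le2KU(t'-t).$$

Here we use $e^b-1\le2b$ for $b=K(t'-t)\le1$; for $b>1$ the bound is trivial. Put $f(t)=E_Q(U-\bar u_i(t))^2+4KU^2t$. Expanding the square gives

$$E_Q(\bar u_i(t')-\bar u_i(t))^2\le f(t')-f(t).$$

In particular, $f$ is nondecreasing. The integral in the statement is thus at most $\Delta(f(T)-f(0))\le U^2(1+4KT)\Delta$. ∎

### C. A Decentralized Policy for Arbitrary Prices

Let $x(s)$ be the solution of (1) for given service times, and consider the deterministic problem

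$$D=\min_{s>0}\Big\{\sum_ic_i\theta_i(\zeta_i,s_i)+\Psi(x(s))\Big\}. \tag{18}$$

It is convex by Lemma 4.1. A minimizer $s^\circ$ exists, since the objective diverges as any $s_i$ tends to $0$ or $\infty$.

*Theorem 4.2:* Assume **A1** and **A2**, and put $\bar c=\sum_ic_i$. Steering each operation to $\mu_i(\cdot\mid s_i\le s_i^\circ)$ costs at most $D$, and

$$0\le D-J^*\le\varepsilon\bar c\Big(1+\log^+\frac{D}{\varepsilon\bar c}\Big).$$

*Proof:* This policy has expected efforts $\theta_i(\zeta_i,s_i^\circ)$ and ensures $x\le x(s^\circ)$. Its cost is therefore at most $D$.

For $0<\alpha<1$, we have

$$\int_{s<\infty}e^{\alpha\theta_i/\varepsilon}d\mu_i=\int F_i^{-\alpha}dF_i\le\frac1{1-\alpha}.$$

By (6) and (7), every policy of finite cost satisfies $Ee_i\ge\alpha E\theta_i(\zeta_i,s_i)+\varepsilon\log(1-\alpha)$. Since $\Psi\ge0$, it follows that

$$J^*\ge\alpha D+\varepsilon\bar c\log(1-\alpha).$$

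If $D>\varepsilon\bar c$, choose $1-\alpha=\varepsilon\bar c/D$. Otherwise, use $J^*\ge0$. ∎

For $g_i=0$, the function $\theta_i(\zeta_i,s)$ tends to $(\Gamma_i-\zeta_i)^2/(2s)$ as $\varepsilon\to0$. This is the reciprocal processing cost used as an example in [1].

## V. COMPLEXITY OF OPTIMAL FEEDBACK CONTROL

At a fixed noise level, the bound of Theorem 4.2 leaves an error proportional to the size of the network. We now show that this error can be removed when prices are equal, and that removing it is NP-hard when they are not. The proofs for this section are collected in the Appendix.

### A. Equal Prices

*Theorem 5.1:* Assume **A1** and **A2**. Given a state $\sigma$ and $\delta,\rho\in(0,1)$, a randomized algorithm computes $V(\sigma)$ within $\varepsilon\delta$ with probability at least $1-\rho$. Its number of steps is polynomial in $N$, $1/\delta$, $\log(1/\rho)$, and $\log(\Lambda+\bar V(\sigma))$. Under **A3**, taking $\sigma=\sigma_0$ approximates $J^*$.

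*Proof:* See the Appendix.

The controller has one parameter $\alpha\in(0,1/2)$. Set $\Delta=\alpha^2$ and $\eta=\varepsilon\alpha/U$. Let $T$ be the least multiple of $\Delta$ exceeding $[\bar V(\sigma_0)+2\varepsilon\log(1/\alpha)]/\beta$.

1. At each time $k\Delta<T$, observe the state $\sigma$. For each operation $i$ in service, let $\sigma^\eta$ be $\sigma$ with $z_i$ lowered by $\eta$. Compute estimates $\hat V(\sigma)$ and $\hat V(\sigma^\eta)$ by Theorem 5.1, with $\delta=\rho=\alpha^2$.
2. Set $\hat u_i=[\hat V(\sigma^\eta)-\hat V(\sigma)]/\eta$, clipped to $[0,U]$. Hold this value until the next sampling time or the end of the operation.
3. An operation that starts between sampling times uses the control $U$ until the next one. From time $T$ onward, every operation in service uses $U$.

*Theorem 5.2:* Assume **A1**–**A3**, and let $\delta\in(0,1)$. There is a choice of $\alpha$, with $1/\alpha$ polynomial in $N$, $\Lambda$, and $1/\delta$, for which this controller satisfies

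$$J\le J^*+\delta.$$

Its expected total number of steps is polynomial in $N$, $\Lambda$, and $1/\delta$.

*Proof:* See the Appendix.

Steady-state performance can be computed as well. Consider $M$ servers in series, with identical jobs available at time zero and no transfer delays. At most $m$ jobs are admitted at once, so job $k+m$ starts only after job $k$ leaves. Let $J_n^*$ be the optimal cost for $n$ jobs when $\Psi(x)=\beta\|x\|$.

*Corollary 5.1:* Under **A1** and **A3**, the limit $J_\infty=\lim_n J_n^*/n$ exists. It can be computed within $\delta$, with probability at least $3/4$, in a number of steps polynomial in $M$, $m$, $\Lambda$, and $1/\delta$.

*Proof:* See the Appendix.

### B. Unequal Prices and Other Sources of Hardness

Suppose that a controller wishes to correlate two service times. Correlation requires effort equal to $\varepsilon$ times their mutual information, and this effort is spent by the operation that acts second. With equal prices, the order is immaterial. With unequal prices, the controller prefers the cheaper operation to act second, and this creates a discrete choice.

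*Theorem 5.3:* For every $\kappa>1$ there is a $\delta_0>0$ such that approximating $J^*$ within $\delta_0N$ is NP-hard for instances satisfying **A1** and **A2** with $c_i\in\{1,\kappa\}$. This holds even when $\varepsilon=1$, all $g_i=0$, $\Lambda=O(N)$, and $\Psi$ is an explicit piecewise linear (nonseparable) function.

*Proof:* See the Appendix.

On these instances $D=O(N)$, so Theorem 4.2 attains an error of order $N$. This order cannot be improved in polynomial time unless P = NP.

*Theorem 5.4:* Let $\varepsilon=1$ and assume **A3**. For some $\delta_0>0$, approximating $J^*$ within $\delta_0N$ is NP-hard after either of the following changes to **A1** and **A2**:

1. $\Psi$ need not be nondecreasing. This case is hard even with separable $\Psi$ and identical operations of zero drift.
2. The drifts may be smooth bounded functions of time.

*Proof:* See the Appendix.

*Remark 5.1:* The proof of the first case also covers quadratic earliness–tardiness penalties of the kind used in [1]. Without noise, these instances are convex programs in $x$, because $1/s$ is convex and decreasing and $s_i=x_i-\tau_i$ is concave in $x$. Their hardness is thus caused by the noise.

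## VI. SUMMARY AND CONCLUSION

We have treated multistage dynamics, physical noise, and time-varying feedback together. For scalar physical states, quadratic effort, and **A1**–**A3**, the value function is determined by a log-concave integral. This leads to a controller of arbitrary accuracy and polynomial complexity in the oracle model of Section II. Any two distinct prices make the corresponding approximation problem NP-hard.

The degrees of our polynomials are large, and we have not tried to reduce them. We have not settled the complexity for unequal prices with separable completion costs, nor for random arrival times revealed on line.

## APPENDIX

*Proof of Theorem 5.1:* We use two published results about a convex body in $\mathbb R^m$ given by a membership oracle, together with inscribed and circumscribed balls.

- A linear function can be minimized over the body in time polynomial in the dimension and the logarithm of the inverse accuracy [24].
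- Its volume can be estimated within relative error $\delta$, with failure probability $\rho$, in time polynomial in $m$, $1/\delta$, and $\log(1/\rho)$ [25].

Both running times are also polynomial in the logarithm of the ratio of the radii. Polynomial-time integration of log-concave functions goes back to [26]; we give a direct reduction to volumes. It suffices to obtain an error $O(\varepsilon\delta)$ for $\delta\le1/2$.

*Truncation.* Put $w=\bar V(\sigma)+\varepsilon\log((N+1)/\delta)$, and restrict (16) to the box

$$\theta_i(z_i,w/\beta)\le y_i\le w.$$

If some $y_i$ lies below this range, then $r_i\ge w/\beta$, and so $\Psi\ge w$. The probability that some exponential variable $y_i$ exceeds $w$ is at most $Ne^{-w/\varepsilon}$. By (9), the omitted part of $h(\sigma)$ is therefore at most

$$(N+1)e^{-w/\varepsilon}\le\delta h(\sigma).$$

In particular, the box has positive volume. On the box, $r_i\le w/\beta$, and hence

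$$0\le\Phi_\sigma/\varepsilon\le R:=1+[Nw+\bar V(\sigma)+LNw/\beta]/\varepsilon.$$

After rescaling coordinates, we must integrate $e^{-\varphi}$ for a convex function $\varphi:[0,1]^m\to[0,R]$.

*Integration.* By minimizing over the epigraph, truncated at height $R+1$, find $y^0$ with $\varphi(y^0)\le\min\varphi+\delta$. Subtract $\varphi(y^0)$ from $\varphi$, so that $\varphi\ge-\delta$. For $j\ge1$, the convex set $C_j=\{\varphi\le j\delta\}$ contains the known cube $y^0+(\delta/R)([0,1]^m-y^0)$.

Let $j(y)$ be the least $j\ge1$ with $y\in C_j$. Then $\varphi(y)\le j(y)\delta\le\varphi(y)+2\delta$. Consequently,

$$S=\int e^{-j(y)\delta}dy=(1-e^{-\delta})\sum_{j\ge1}e^{-j\delta}\,\mathrm{vol}(C_j)$$

is within a factor $e^{2\delta}$ of $\int e^{-\varphi}$.

Since $S\ge e^{-\delta}(\delta/R)^m$, the terms beyond

$$j_0=\lceil\delta^{-1}(1+(m+1)\log(R/\delta))\rceil$$

contribute at most $\delta S$. Estimate each of the first $j_0$ volumes within relative error $\delta$, with failure probability $\rho/j_0$. All coefficients are positive, so this determines $\log h(\sigma)$ within $O(\delta)$. The number of steps is polynomial in $N$, $1/\delta$, $\log(1/\rho)$, and $\log R$. ∎

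*Proof of Theorem 5.2:* In this proof, $R$ denotes quantities bounded by universal polynomials in $N$, $\Lambda$, and $\log(1/\alpha)$. In particular, $U$, $\bar V(\sigma_0)$, and $T$ are at most $R$.

The control $\hat u$ is a bounded nonanticipative function of $B$ and of the algorithm's random draws. Let $\hat P$ be their joint law in closed loop. Extend $Q$ by making the draws independent of $B$. We compare $\hat u$ with $u^*$ under $Q$, and then transfer the comparison to $\hat P$.

*Error under $Q$.* By (11), the exact difference quotient differs from $u_i^*$ by at most $U^2\eta/\varepsilon=U\alpha$. Except with probability $2\alpha^2$, the two estimates add at most $2\varepsilon\alpha^2/\eta=2U\alpha$. After clipping, the error never exceeds $U$. The mean square error at a sampling time is therefore at most $11U^2\alpha^2$.

For an operation that has not started at a sampling time, the value $U$ prescribed by rule 3 equals $\bar u_i$ at that time. Furthermore, (14) gives

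$$Q(\|x\|>t)\le e^{(\bar V(\sigma_0)-\beta t)/\varepsilon}. \tag{19}$$

Thus $E_Q(\|x\|-T)^+\le\varepsilon\alpha^2/\beta$. Combining these facts with Lemma 4.2, we obtain

$$\mathcal E:=E_Q\int_0^\infty|\hat u-u^*|^2dt\le NU^2\alpha^2\big[22T+2(1+4KT)+\varepsilon/\beta\big]\le R\alpha^2.$$

Apply Girsanov's theorem on $[0,t]$ and let $t\to\infty$. This gives

$$H(Q|\hat P)=\mathcal E/(2\varepsilon)\le R\alpha^2. \tag{20}$$

*Moments.* The realized cost $C=\frac12\int|\hat u|^2dt+\Psi(x)$ satisfies

$$0\le C\le\Psi(0)+(NU^2/2+L)\|x\|.$$

By (19), $E_QC^2\le R$.

Under $\hat P$, consider an operation that is in service at time $\max(T,\tau_i)$. Its distance from the target is then at most

$$\Lambda+KT+2\sqrt\varepsilon\max_{t\le T}|W_i(t)|.$$

From then on, its drift is at least $U-K\ge\sqrt{2\beta}$, since **A2** implies $L\ge\beta$. Comparison with a Brownian motion of constant drift shows that its time in service after $T$ has second moment at most $R$. By (1), $\|x\|$ is at most $T+(N+1)\Lambda$ plus the sum of these times. Hence $E_{\hat P}C^2\le R$.

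*Comparison of costs.* The squared Hellinger distance is at most the relative entropy. The Cauchy–Schwarz inequality and (20) therefore give

$$|E_{\hat P}C-E_QC|\le\big(2E_{\hat P}C^2+2E_QC^2\big)^{1/2}H(Q|\hat P)^{1/2}\le R\alpha.$$

By Theorem 3.1,

$$E_QC-J^*=\tfrac12E_Q\int(|\hat u|^2-|u^*|^2)\,dt\le U\big(N\,E_Q\|x\|\;\mathcal E\big)^{1/2}\le R\alpha.$$

Thus $J-J^*\le R\alpha$, which is at most $\delta$ for a suitable inverse polynomial $\alpha$.

The controller calls the algorithm of Theorem 5.1 at most $2NT/\Delta$ times. At every queried state,

$$\bar V\le R\Big(1+\max_i\max_{t\le T}|W_i(t)|\Big).$$

Each call therefore takes polynomially many steps in expectation. ∎

*Proof of Corollary 5.1:* The makespan of $n+n'$ jobs is at most the sum of the makespans of the first $n$ and the last $n'$ jobs, each group being processed alone. Also, job $n+m$ cannot start before job $n$ leaves. Under $P$, disjoint groups have independent service times. Theorem 3.1 thus gives

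$$J^*_{n+n'}\le J^*_n+J^*_{n'}\le J^*_{n+n'+m-1}.$$

The first inequality shows that $J_\infty$ exists and is at most $J_n^*/n$. Iterating the second gives $J_\infty\ge J_n^*/(n+m-1)$. Hence

$$0\le J_n^*/n-J_\infty\le mJ_1^*/n\le mMU\Lambda/n,$$

where the last bound uses (9). Choose $n=\lceil2mMU\Lambda/\delta\rceil$ and apply Theorem 5.1. ∎

*A common reduction.* Let $v^*$ be the minimum size of a vertex cover in a cubic graph with $n$ vertices. For some $\delta_1>0$, it is NP-hard to approximate $v^*$ within $\delta_1n$ [27]. For any vertex set $C$,

$$|C|+\#\{\text{edges with no endpoint in }C\}\ge v^*. \tag{21}$$

In each of the following proofs, we construct instances for arbitrarily large constants $A$ such that

$$|J^*-b_An-Av^*|\le n\cdot O(\log A). \tag{22}$$

The ratio $N/n$, the number $b_A$, and all parameters of individual operations are independent of the graph. Fixing $A$ large enough then proves the asserted hardness.

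*Proof of Theorem 5.3:*

*Step 1: Two operations.* Let $\mu$ be the law of the passage time over unit distance, with unit drift and unit noise. For a law $\nu$ of a pair $(s,\xi)$, let $\nu_s$ and $\nu_\xi$ be its marginals and $I(\nu)$ its mutual information. For $p\in\{1,\kappa\}$, define

$$V_p=\inf_\nu\Big\{\int\max(s,\xi)\,d\nu+H(\nu_s|\mu)+\kappa H(\nu_\xi|\mu)+pI(\nu)\Big\}. \tag{23}$$

By the chain rule, the entropy terms equal

$$\kappa H(\nu_\xi|\mu)+E_\nu H(\nu_{s|\xi}|\mu)\quad\text{if }p=1,$$

$$H(\nu_s|\mu)+\kappa E_\nu H(\nu_{\xi|s}|\mu)\quad\text{if }p=\kappa.$$

Two applications of (6) show that both infima are attained, and that

$$V_\kappa=-\log\int e^{-\varphi(s)}\mu(ds),\qquad\varphi(s)=-\kappa\log\int e^{-\max(s,\xi)/\kappa}\mu(d\xi). \tag{24}$$

The minimizer for $p=\kappa$ has $\nu_{\xi|s}\propto e^{-\max(s,\xi)/\kappa}\mu(d\xi)$. This law depends on $s$, so $I(\nu)>0$. Inserting the same $\nu$ into (23) with $p=1$ gives $0\le V_1<V_\kappa$.

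*Step 2: The network.* Choose a large integer $k$, and then a sufficiently large integer $w$. Put

$$A=k(V_\kappa-V_1),\qquad A'=\lceil kV_\kappa\rceil,\qquad b=2\sqrt k,\qquad T=b^2w^2.$$

For each vertex $v$, create the following operations, all with zero drift.

- One *timer* starts at time $0$. It has price $1$ and distance $b^3w^2$ to its target. Its service time is $t_v$.
- There are $k$ *cheap* operations, each following the timer with transfer delay $2T$. They have price $1$ and distance $1$.
- There are $k$ *expensive* operations, each arriving at time $3T$. They have price $\kappa$ and distance $1$.

Pair the cheap and expensive operations of each vertex, and denote the service times in a pair by $s$ and $\xi$, respectively. Let

$$\Psi_0=\sum_{\rm pairs}\max(s,\xi)+\frac{A'}w\sum_{\text{edges }vv'}(t_v+t_{v'}-2T+3w)^+,$$

$$\Psi=\Psi_0+\sum_{\rm pairs}\frac{s+\kappa\xi}2+\sum_v\frac{b^2t_v}2+\text{const},$$

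where the constant makes $\Psi(0)=0$.

All service times are affine functions of $x$, so $\Psi$ is convex and piecewise linear. Its slope in a timer's completion time is at least $2k-3k/2$. Its slope in every other completion time is at least $1/2$. Thus **A2** holds with $\beta=1/2$ and $L=O(n)$.

Consider an operation of zero drift and distance $d$, with finite expected duration and effort. Optional stopping gives $E\int u_i\,dt=d$. Hence, for any constant $b'$,

$$E\Big[\tfrac12\int u_i^2\,dt+\tfrac12b'^2s_i\Big]=E\Big[\tfrac12\int(u_i-b')^2dt\Big]+b'd,$$

where the integrals extend over the service period. Up to a constant multiple of $n$, our problem is therefore equivalent to one with completion cost $\Psi_0$, drift $b$ for the timers, and drift $1$ for the other operations. Let $J'$ be its optimal cost.

In this equivalent problem, each paired operation has uncontrolled law $\mu$. For an uncontrolled timer, $(t_v-T)/w$ converges to a standard normal variable as $w\to\infty$.

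*Step 3: Lower bound.* Fix a policy and condition on $\mathcal F_{2T}$. No paired operation has started, and the sets

$$C=\{v:t_v\le T-w\},\qquad C'=\{v:t_v>2T\}$$

are known.

Consider a pair at a vertex $v\notin C'$. Let $e,e'$ be its cheap and expensive efforts, and let $\nu$ be the conditional law of $(s,\xi)$. Both start times are known. Lemma 3.1, applied to the two driving paths together and to the expensive one alone, gives

$$E[e+e']\ge H(\nu|\mu\otimes\mu),\qquad Ee'\ge H(\nu_\xi|\mu).$$

Adding $\kappa-1$ times the second inequality to the first shows that the cost of the pair satisfies

$$E[e+\kappa e'+\max(s,\xi)]\ge V_1.$$

If $v\in C$, then $\min(s,w)$ is known when the expensive operation starts. Replace $s$ by $\min(s,w)$ in the maximum, which can only lower the cost. Apply (6) and (7), first conditionally on $\mathcal F_{3T}$ to the expensive operation, and then to the cheap one. The pair costs at least

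$$-\log\int e^{-\varphi(\min(s,w))}\mu(ds).$$

By (24), this is at least $V_\kappa-1/k$ for large $w$.

An edge with no endpoint in $C$ incurs a penalty of at least $A'\ge A$. An edge with an endpoint in $C'$ incurs at least $3A'\ge A+2kV_1$. This also supplies the amount $kV_1$ for each of its endpoints whose pairs we have not counted. Taking expectations and using (21), we obtain

$$J'\ge nkV_1+Av^*-n.$$

*Step 4: Upper bound.* Take a minimum vertex cover. Steer each timer in the cover to its uncontrolled law conditioned on $t_v\le T-5w$. Condition every other timer on $T+w\le t_v\le T+2w$. All edge penalties then vanish. By the normal limit, for large $w$ each timer's expected effort is bounded by an absolute constant.

In every pair, one operation now starts at least $w$ time units before the other. At a cover vertex it is the cheap one, and we use the minimizer of (23) for $p=\kappa$. Elsewhere it is the expensive one, and we use the minimizer for $p=1$.

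Steer the first operation to its marginal law. If it ends within time $w$, steer the second to the corresponding conditional law. Otherwise, leave the second uncontrolled. Writing $r$ for the first service time, the pair costs at most

$$V_p+E_\nu[(r+1)\mathbf 1\{r>w\}],$$

which is at most $V_p+1/k$ for large $w$. Hence

$$J'\le nkV_1+Av^*+O(n),$$

with an absolute implied constant. This proves (22). ∎

*Proof of Theorem 5.4:* The argument for (15) uses neither monotonicity of $\Psi$ nor time invariance of the drifts. In both cases, therefore, $J^*=-\log Z$ with $Z=E_Pe^{-\Psi}$.

*Case 1.* Create one operation for each vertex, starting at time zero. Create one for each edge, following the operations of its two endpoints without delay. All have zero drift and distance $d=e^{-A}$. Let

$$\Psi=\sum_ix_i+\sum_{\text{edge operations }i}\psi(x_i),\qquad\psi(x)=2A|x-1|.$$

We use only that $\psi\ge0$, that $\psi\ge A$ on $[0,1/2]$, and that $\psi\le4$ on $[1,1+2/A]$. For large $A$, the function $4A(x-1)^2$ also has these properties.

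Under $P$, each service time has density $d(2\pi s^3)^{-1/2}e^{-d^2/(2s)}$. It is at least $1/4$ with probability at most $2d$. Let $C$ be the set of operations for which this occurs.

An edge with none of its three operations in $C$ costs at least $A$. As in (21), the number of such edges plus $|C|$ is at least $v^*$. Summing over the possible sets $C$ gives

$$Z\le3^Ne^{-Av^*}.$$

For a lower bound, require $s_i\in[1,1+1/A]$ on a minimum vertex cover, and $s_i\le1/A$ for all other operations. For large $A$, these events have probabilities at least $d/(12A)$ and $1/2$, respectively. On their intersection, $\Psi\le6N$. Thus

$$Z\ge(12A)^{-N}e^{-6N}e^{-Av^*},$$

and (22) follows.

*Case 2.* Create one operation for each vertex, starting at time zero at unit distance from its target. Its drift is a smooth nondecreasing function of time, equal to $-A/2$ for $t\le2$ and to $9A/2+4$ for $t\ge9/4$.

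Over unit distance, the passage time density for drift $-A/2$ is $e^{-A}$ times that for drift $A/2$. Also, the mean displacement of the unstopped process at time $5/2$ is at least $1$. For $A\ge4$, it follows that

$$P(x_v<2)\le e^{-A},\qquad P(x_v\le\tfrac12)\ge\tfrac12e^{-A},\qquad P(x_v\le\tfrac52)\ge\tfrac12.$$

Take

$$\Psi=\sum_vx_v+A\sum_{\text{edges }vv'}(x_v+x_{v'}-3)^+,$$

which satisfies **A2**. Each edge not covered by $C=\{v:x_v<2\}$ costs at least $A$. By (21), $Z\le2^ne^{-Av^*}$.

Requiring $x_v\le1/2$ on a minimum cover and $x_v\le5/2$ elsewhere makes all edge terms vanish. Hence $Z\ge2^{-n}e^{-5n/2}e^{-Av^*}$, and (22) follows. ∎
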